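\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}

\title{Shared Support Recovery in Multi-task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the signal strength needed to learn how many tasks share each
feature in the Normal means model. The goal is to select the features that
are active in at least $m_1$ tasks and none that is active in at most $m_0$.
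The sharp constants are given by an obstacle problem for subharmonic
functions in the plane, and one adaptive procedure attains them. For fixed
fractions of the tasks the threshold has a closed form. For a single feature
we obtain the boundary for consistently estimating the number of non-zero
Normal means of unequal sizes. It lies strictly above the detection boundary
of Ingster, Donoho and Jin, and strictly below the boundary reached by
Meinshausen and Rice.
\end{abstract}

\section{Introduction}

Learning several tasks together helps when they use the same features.
Kolar, Lafferty and Wasserman \cite{klw} made this precise in the Normal
means model. Their bounds favor the group Lasso when each relevant feature is
active in many tasks, and the Lasso when it is active in few. They also point
out that the amount of overlap is seldom known. Their target, the union of
the supports, does not reveal it, since a feature used by one task counts the
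same as a feature used by all. We ask when the overlap itself can be learned.

The union problem tests each row of a matrix against zero, and sharp results
for such tests are available. The detection boundary for one sparse row is
due to Ingster \cite{ingster} and Donoho and Jin \cite{dj}. Chan and Walther
\cite{cw} extend it to many candidate locations, and Butucea et al.\
\cite{bmnt} study the selection of rows with large Euclidean norm.

Our null hypothesis is much larger, because a feature that is not shared may
have arbitrary effects in some of the tasks. This is the partial conjunction
hypothesis of Benjamini and Heller \cite{bh}; see \cite{ll} for recent
optimality results with a fixed number of studies. Shared and task-specific
features are also the two components of the dirty model \cite{jrs}.

With many tasks, the closest work concerns the number of non-zero means in one
vector. Suppose that $k^{1-\beta}$ of $k$ means are non-zero, with $\beta>1/2$,
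and that they have size at least $\sqrt{2r\log k}$. The lower confidence bound
of Meinshausen and Rice \cite{mr} is consistent when $r>2\beta-1$. If the
non-zero means are all equal, Cai, Jin and Low \cite{cjl} obtain consistency
throughout the detectable region. Fourier estimators for denser signals are
developed in \cite{jin,cj}. Carpentier and Verzelen \cite{cv} determine the
minimax Euclidean separation for testing any given sparsity, up to constant
factors.

To our knowledge, no sharp threshold is known once the null hypothesis allows
many non-zero means of arbitrary sizes. The constants matter here. The
thresholds depend on the number of tasks through its logarithm, so a constant
factor in the signal changes the exponent of the number of tasks required. In
this paper we determine these constants.

\subsection{The Normal Means Model}

We observe $Y_{ij}=\theta_{ij}+\sigma\xi_{ij}$ for features $i\in[p]$ and
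tasks $j\in[k]$, where the $\xi_{ij}$ are independent standard Normal
variables. The noise level is known and we set $\sigma=1$. Let $M$ be the
matrix of means and $\theta_i$ its $i$-th row. Define
\[
d(\theta_i)=\#\{j:\theta_{ij}\ne0\},\qquad
d_\mu(\theta_i)=\#\{j:|\theta_{ij}|\ge\mu\}.
\]
Given integers $m_0<m_1\le k$, call a selection $\hat S\subset[p]$
\emph{correct} if
\[
\{i:d_\mu(\theta_i)\ge m_1\}\subset\hat S\subset\{i:d(\theta_i)>m_0\}.
\]
Union support recovery is the case $m_0=0$. Let
\[
R(\mu)=\inf_{\hat S}\sup_{M}\PP_M[\hat S\text{ is not correct}].
\]
Define $R_{\min}(\mu)$ in the same way, with the supremum restricted to
matrices whose non-zero entries all have size at least $\mu$, as in
\cite{klw}. Both risks are non-increasing in $\mu$, and $R_{\min}\le R$. We
prove lower bounds for $R_{\min}$ and upper bounds for $R$.

Least squares with a convex row penalty $\sum_i\Omega(\theta_i)$ cannot solve
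this problem for $m_0\ge1$, however large $\mu$ is. It discards row $i$ exactly
when $Y_i$ lies in the closed convex set $\partial\Omega(0)$. To discard rows
with one arbitrarily large entry, this set must have all signed coordinate
vectors as recession directions. It is then all of $\RR^k$, and nothing is ever
selected.

The problem is described by
\[
N=\frac{k}{\log 2p},\qquad \ell=\log N,\qquad \eps_0=\frac{m_0}{k},\qquad
\eps_1=\frac{m_1}{k},\qquad A=\frac{m_0}{m_1-m_0}.
\]
Here $N$ is an effective number of tasks, and $A$ is large when a fine
distinction is required. We assume throughout that $N\to\infty$, that
$\limsup\eps_0<1$, and that
\begin{equation}\label{eq:scaling}
\eps_0=N^{-\beta+o(1)},\qquad A=N^{\gamma+o(1)},\qquad
0\le\beta<1,\qquad \gamma<\frac{1-\beta}{2}.
\end{equation}
The last condition makes $m_1-m_0$ larger than the binomial fluctuation
$\sqrt{m_0\log 2p}$. The number of features may be fixed or nearly exponential
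in $k$.

\subsection{Overview of the main results}

Write $z=x+iv\in\CC$. For $a\ge0$ let $E_a=\{x\in\RR:|x|\ge a\}$ and
\begin{equation}\label{eq:obstacle}
\psi_{\beta,a}(z)=\frac12-\beta+
\frac12\min\big\{|z|^2,\ \beta+\dist(z,E_a)^2,\ 1+v^2\big\}.
\end{equation}
Call a subharmonic function $u$ on $\CC$ \emph{admissible} if
$u\le\psi_{\beta,a}$ everywhere and $u\le0$ on $E_a$. There is a largest
admissible function $U_{\beta,a}$ (see \S\ref{sec:prelim}). Define
\[
\tau(\beta)=\limsup_{z\to0,\ v\ne0}\frac{U_{\beta,0}(z)}{|v|},\qquad
V(\beta,a)=\max_{0\le x\le a}U_{\beta,a}(x),\qquad
a(\beta,\gamma)=\inf\{a:V(\beta,a)\ge\gamma\}.
\]
There are three regimes, with the following thresholds.
\[
\begin{array}{lll}
\text{(I)} & \beta<1/2,\ \gamma\le0: &
\mu_*=\dfrac{2\arsinh\sqrt A}{\tau(\beta)\sqrt{\log N}},\\[12pt]
\text{(II)} & \gamma>\min\{0,1/2-\beta\},\ \gamma\ne1/2-\beta: &
\mu_*=a(\beta,\gamma)\sqrt{\log N},\\[6pt]
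\text{(III)} & \beta>1/2,\ \gamma<1/2-\beta: &
\mu_*=(\eps_1^2N)^{-1/4}.
\end{array}
\]
They cover \eqref{eq:scaling} apart from two lines in the $(\beta,\gamma)$
plane. Our results are the following.

\begin{enumerate}
\item In regimes I and II, $\mu_*$ is the minimax threshold up to a factor
$1+o(1)$. In regime III it is the threshold up to constants, and it has the same
order as for the union problem.
\item One procedure, which uses none of $m_0$, $m_1$ and $\mu$, attains all
the thresholds of regimes I and II.
\item We solve the obstacle problem explicitly in limiting cases. This gives a
closed form for fixed fractions of the tasks. It also shows that counting
sparse signals is strictly harder than detecting them.
\end{enumerate}

The obstacle problem arises as follows. The mean of a statistic $F(Y_{ij})$ is
an entire function of $\theta_{ij}$, and the logarithm of its modulus is
subharmonic. To count non-zero entries, this function must vanish at zero and
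vary little on $\{|\theta|\ge\mu\}$. This gives the constraint on $E_a$. The
three terms of \eqref{eq:obstacle} control the variance at zero entries, the
variance at non-zero entries, and the supremum of $|F|$.

Several ideas are borrowed. The reduction to a Hellinger distance between
convex sets is due to Le Cam and Birg\'e \cite{lecam,birge}. Its dual form is
used by Juditsky and Nemirovski \cite{jn}, and by Polyanskiy and Wu \cite{pw},
who combine it with complex analysis in other models. Wu and Yang \cite{wy} use
Chebyshev polynomials to estimate a support size. The passage from subharmonic
to entire functions follows Demailly's use \cite{demailly} of the
Ohsawa--Takegoshi theorem \cite{ot}.

\subsection{Organization of the paper}

The lower bound is stated in \S\ref{sec:lower} and the upper bounds in
\S\ref{sec:upper}. We evaluate the thresholds in \S\ref{sec:explicit} and
discuss what remains open in \S\ref{sec:disc}. Proofs are in
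\S\ref{sec:proofs}, and the known results that they use are in the Appendix.

\section{Lower bound on shared support recovery}\label{sec:lower}

The lower bound applies to every selector, including one that knows $m_0$,
$m_1$ and $\mu$ and uses all the rows jointly.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:scaling} and fix $c\in(0,1)$. In regimes I and II, if
$\mu\le(1-c)\mu_*$, then $R_{\min}(\mu)\ge1/3$ for all large $N$. In regime III
the same holds if $\mu/\mu_*$ is below a small absolute constant.
\end{theorem}

The proof is in \S\ref{sec:prooflower}. It does not construct the least
favorable distributions. It shows that any successful selector would produce an
entire function that is too large for the obstacle.

\section{Upper bounds on shared support recovery}\label{sec:upper}

\subsection{An optimal selector}

Let $\phi$ be the standard Normal density, let $p_G=G*\phi$, and let
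$H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Define
\[
h=h(m_0,m_1,\mu)=\inf\big\{H(p_{G_0},p_{G_1}):\
G_0(\theta\ne0)\le\eps_0,\ G_1(|\theta|\ge\mu)\ge\eps_1\big\}.
\]
This is non-decreasing in $\mu$. By Lemma~\ref{lem:lecam} there is a bounded
score $T$ such that $\int e^{T}p_{G_0}$ and $\int e^{-T}p_{G_1}$ are at most
$e^{-h^2/2}$ for all such $G_0$ and $G_1$. We select row $i$ when
\begin{equation}\label{eq:test}
\sum_{j=1}^kT(Y_{ij})\ge0.
\end{equation}
Apply Markov's inequality and the inequality of arithmetic and geometric means,
with $G_0$ or $G_1$ equal to the empirical distribution of the row. The decision
on each row is then wrong with probability at most $e^{-kh^2/2}$. Hence
\begin{equation}\label{eq:risk}
R(\mu)\le p\,(2p)^{-Nh^2/2}.
\end{equation}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:scaling} and fix $c>0$. In regimes I and II, if
$\mu\ge(1+c)\mu_*$, then $Nh^2\ge N^{c'}$ for some $c'>0$ and all large $N$.
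In particular $R(\mu)\to0$. In regime III, for each $\alpha>0$ there is a
constant $C$ such that $R(C\mu_*)\le\alpha$ for all large $N$.
\end{theorem}

The proof is in \S\ref{sec:proofupper}. Comparing the two theorems shows that
the threshold is the same whether or not entries smaller than $\mu$ are allowed.

\subsection{An adaptive procedure}

For each pair $0\le m_0<m_1\le k$, let
\[
\bar\mu(m_0,m_1)=\inf\{\mu:kh^2(m_0,m_1,\mu)\ge8\log 2kp\}.
\]
If this is finite, run the test \eqref{eq:test} designed for
$(1+1/k)\bar\mu(m_0,m_1)$. Let $\hat d_i$ be the largest value of $m_0+1$ among
the tests that select row $i$, and let $\hat d_i=0$ if none does.

\begin{theorem}\label{thm:adaptive}
For all $k$, $p$ and $M$, with probability at least $1-1/k$ we have
$\hat d_i\le d(\theta_i)$ for every $i$. In regimes I and II, if
$\mu\ge(1+c)\mu_*$ for a fixed $c>0$, then $\hat S=\{i:\hat d_i>m_0\}$ is correct
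with probability tending to one, uniformly in $M$.
\end{theorem}

Thus the $\hat d_i$ are simultaneous lower confidence bounds for the numbers of
tasks that use each feature. The proof is in \S\ref{sec:proofadaptive}.

\section{Evaluation of the thresholds}\label{sec:explicit}

For $1/2<\beta<1$ put $r(\beta)=a(\beta,0)^2/2$. The detection boundary
\cite{ingster,dj} is $r_{\det}(\beta)=\beta-1/2$ for $\beta\le3/4$, and
$r_{\det}(\beta)=(1-\sqrt{1-\beta})^2$ for $\beta>3/4$.

\begin{proposition}\label{prop:explicit}
\begin{enumerate}
\item[(a)] For $0\le\beta<1/2$,
\[
1-2\beta\le\tau(\beta)^2\le\min\Big\{1-\beta,\ \frac4\pi(1-2\beta)\Big\}.
\]
In particular $\tau(0)=1$. Moreover $\tau(\beta)^2/(1-2\beta)\to4/\pi$ as
$\beta\uparrow1/2$.
\item[(b)] For $1/2<\beta<1$,
\[
r_{\det}(\beta)<r(\beta)<2\beta-1,\qquad
r(\beta)\ge\frac4\pi\Big(\beta-\frac12\Big).
\]
Moreover $r(\beta)/r_{\det}(\beta)\to4/\pi$ as $\beta\downarrow1/2$.
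\end{enumerate}
\end{proposition}

The proof is in \S\ref{sec:proofexplicit}. We note two consequences.

First, let $0<\eps_0<\eps_1\le1$ be fixed. Restoring $\sigma$, the threshold is
\[
\mu_*=\frac{2\sigma\artanh\sqrt{\eps_0/\eps_1}}{\sqrt{\log(k/\log 2p)}}.
\]
For weak signals, the number of tasks needed is therefore
\[
k=\log(2p)\,\exp\Big\{(4+o(1))\frac{\sigma^2}{\mu^2}
\artanh^2\sqrt{\eps_0/\eps_1}\Big\}.
\]
The union problem needs only a number of order $(\sigma/\mu)^4\log 2p$.

Second, let $p=1$, $1/2<\beta<1$ and $K>1$. Consider the vectors with
$k^{1-\beta}/K\le d(\theta)\le Kk^{1-\beta}$ whose non-zero entries have size at
least $\sqrt{2r\log k}$. If $r>r(\beta)$, then $\hat d/d(\theta)\to1$ in
probability, uniformly over this class. This is Theorem~\ref{thm:adaptive} with
$m_1=d(\theta)$ and $m_0/m_1$ close to one. If $r<r(\beta)$, no estimator has
this property, because the priors used for Theorem~\ref{thm:lower} have counts
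concentrated near $m_0$ and $m_1$. So the agreement between estimation and
detection found in \cite{cjl} for equal means fails for unequal means, at every
$\beta\in(1/2,1)$. At the same time, the boundary of \cite{mr} can always be
improved.

\section{Discussion}\label{sec:disc}

Finding the relevant features and finding the shared features can have very
different costs. When the null allows a fixed fraction of active tasks, the
second problem needs exponentially many tasks in $\sigma^2/\mu^2$. In the sparse
case, the two thresholds have the same order but different constants.

Some questions remain. We have no closed form for $\tau(\beta)$ or
$a(\beta,\gamma)$ in general. We do not treat the two excluded lines or the
range $\gamma\ge(1-\beta)/2$, and in regime III we give only the order. The score
$T$ solves an infinite-dimensional convex problem, and we have not analyzed its
computation.

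\section{Proofs}\label{sec:proofs}

Constants may depend on $\beta$, $\gamma$ and on parameters that have been
fixed, but not on $N$ or $p$. We drop subscripts from $\psi$ and $U$ when they
are clear. For an entire function $f$, put $f^*(z)=\overline{f(\bar z)}$, and
call $f$ real if $f=f^*$. We write $b=\mu/\sqrt\ell$ and $\delta=\eps_1-\eps_0$,
so that $\delta A=\eps_0$.

\subsection{Properties of the obstacle problem}\label{sec:prelim}

We have $\psi(z)=\psi(x)+v^2/2\ge(v^2-1)/2$, and $\psi(x)$ is bounded and
Lipschitz.

Let $\omega_a(z)=\re\sqrt{a^2-z^2}$. This function is harmonic off $E_a$,
vanishes on $E_a$, is at least $|v|$, and is uniformly continuous on the strip
$|v|\le1$. By the maximum principle, if $u$ is subharmonic, $u\le K$ on this
strip with $K\ge0$, and $u\le0$ on $E_a$, then
\begin{equation}\label{eq:barrier}
u\le K\omega_a\quad\text{for }|v|\le1.
\end{equation}
Admissible functions exist, for example the constant $-1/2$, and they satisfy
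\eqref{eq:barrier} with $K=3/2$. So the upper semicontinuous regularization of
their supremum is admissible. This is $U_{\beta,a}$. It is symmetric about both
axes and non-decreasing in $a$.

For $a^2>2\beta$, put
\[
x_*=\frac a2+\frac\beta a,\qquad e_*=\frac{(a-x_*)^2}{2},\qquad
u_*(z)=e_*-\frac12\re(z-x_*)^2.
\]
Then $u_*\le0$ on $E_a$ and $x_*^2/2=\beta+e_*$. Comparing $u_*$ with each term
of \eqref{eq:obstacle} and minimizing over $x$ gives
\begin{equation}\label{eq:ustar}
u_*\le\psi-\frac{1-\beta-e_*}{2},\quad\text{hence}\quad V(\beta,a)\ge e_*,
\qquad\text{if }e_*\le1-\beta.
\end{equation}
As $a$ increases from $\sqrt{2\beta}$, the value $e_*$ increases continuously
from $0$ to $\infty$. Thus $a(\beta,\gamma)<\infty$. Also
$V(\beta,a)\le\min\{3a/2,\ 1/2-\beta+a^2/2\}$, so $a(\beta,\gamma)>0$ in
regime II.

\begin{lemma}\label{lem:strict}
In regime II, $V(\beta,a')>\gamma$ for every $a'>a(\beta,\gamma)$.
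\end{lemma}

\begin{proof}
Choose $a<a'$ with $V(\beta,a)\ge\gamma$, and $\lambda>1$ with $\lambda a<a'$.
Subtract a non-negative constant from $U_{\beta,a}$ to obtain an admissible $u$
whose maximum on $[0,a]$ is $u(x_0)=\gamma$. Put $u_1(z)=u(z/\lambda)$.

Write $\psi_{\beta,\lambda a}=\min_j(c_j+\rho_j^2/2)$, where
\[
(c_1,c_2,c_3)=\big(\tfrac12-\beta,\ \tfrac{1-\beta}2,\ 1-\beta\big),\qquad
(\rho_1,\rho_2,\rho_3)=\big(|z|,\ \dist(z,E_{\lambda a}),\ |v|\big).
\]
Then $u_1\le c_j+\rho_j^2/(2\lambda^2)$ for each $j$. By \eqref{eq:barrier}, we
have $u\le\frac32\omega_a$ and $u\le\gamma_++\frac32|v|$ on the strip. So for
$j=2,3$, the function $u_1$ stays a fixed amount below $c_j$ where $\rho_j$ is
small. It follows that, for some $s>0$,
\begin{equation}\label{eq:slack}
u_1\le c_j+\rho_j^2/2-s(1+\rho_j^2)
\end{equation}
for $j=2,3$. If $u(0)<c_1$, upper semicontinuity gives \eqref{eq:slack} for
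$j=1$ as well.

Otherwise $u(0)=c_1\ne\gamma$, so $x_0>0$. In that case add
$t\log|\sin(\pi z/(2\lambda x_0))|$ to $u_1$. This term vanishes at
$\lambda x_0$, is at most $Ct|v|$, and is at most $-t$ on a fixed neighborhood
of the origin. Since $\rho_j\ge|v|$, for small $t$ the new function satisfies
\eqref{eq:slack} for all $j$, with a smaller $s$.

Finally add $t'\re(a'^2-z^2)$, with $t'>0$ small. The result is admissible for
$(\beta,a')$ and exceeds $\gamma$ at $\lambda x_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}

Fix $s\in(0,1/8)$ and put
\[
\delta_0=\min\{\delta,\eps_0\},\qquad \pi_0=\eps_0-s\delta_0,\qquad
\pi_1=\min\{1,\eps_1+s\delta\}.
\]

\begin{lemma}\label{lem:two}
There is an absolute constant $c_0>0$ with the following property. Let $G_0$ and
$G_1$ be supported on $\{0\}\cup E_\mu$, with $G_0(E_\mu)\le\pi_0$ and
$G_1(E_\mu)=\pi_1$. If $NH^2(p_{G_0},p_{G_1})\le c_0$ and $N$ is large, then
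$R_{\min}(\mu)\ge1/3$.
\end{lemma}

\begin{proof}
Give the rows independent fair labels in $\{0,1\}$. Draw the entries of each row
independently from $G_0$ or $G_1$, according to its label. By Chernoff's bound,
the probability that some row has label $0$ and $d>m_0$, or label $1$ and
$d<m_1$, is at most
\[
p\exp(-cs^2k\delta_0^2/\eps_0)=
p\exp\big(-N^{1-\beta-2\gamma_++o(1)}\log 2p\big)\to0.
\]
Outside this event, a correct selection recovers every label.

The Hellinger affinity between the two laws of a row is
$\rho=(1-H^2/2)^k\ge(2p)^{-c_0}$. The Bayes error for one label is therefore at
least $q=(1-\sqrt{1-\rho^2})/2\ge\rho^2/4$. The rows are independent, so all the
labels are recovered with probability at most $(1-q)^p$. For small $c_0$, this is
at most $0.6$ for every $p\ge1$.
\end{proof}

In regime III, let $G_0$ be the point mass at zero, and let $G_1$ put mass
$\pi_1/2$ at each of $\pm\mu$ and the rest at zero. Since $\mu_*\to0$,
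\[
H^2\le\chi^2=\pi_1^2(\cosh\mu^2-1)\le4(\mu/\mu_*)^4/N.
\]
Lemma~\ref{lem:two} proves this case. For the other regimes we use duality.

\begin{lemma}\label{lem:dual}
Suppose that $b$ is bounded and $R_{\min}(\mu)<1/3$ along a sequence. For large
$N$ there are a number $B\in[(1-4s)A,A]$ and an even real entire function $g$
such that
\[
g(0)=0,\qquad B\le g\le B+1\text{ on }E_b,\qquad
|g(z)|\le(1+|x|)N^{\psi_{\beta,b}(z)+o(1)},
\]
where the $o(1)$ is uniform in $z$.
\end{lemma}

\begin{proof}
Let $\nu$ be the law on $E_\mu$ with density proportional to
$1/(1+(|\theta|-\mu)^2)$, and put $\eta_j=\pi_j-s\eps_0$. For finitely supported
laws $\nu_0,\nu_1$ on $E_\mu$, let $G_j$ equal $\eta_j\nu_j+s\eps_0\nu$ on
$E_\mu$, with its remaining mass at zero. The differences
\[
\Delta=p_{G_1}-p_{G_0}=\eta_1(\nu_1*\phi-\phi)-\eta_0(\nu_0*\phi-\phi)
\]
form a convex subset $\mathcal C$ of $L^2(1/w)$, where
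\[
w(y)=\phi(y)+\eps_0(\nu*\phi)(y)+\frac1{N(1+y^2)}.
\]
For positive numbers $p_0,p_1,r$ we have
\[
(\sqrt{p_1}-\sqrt{p_0})^2\le\frac{2(p_1-p_0)^2}{p_0+r}+r,
\]
as one sees by considering whether $p_0+p_1\ge r$. Take
$r=c_0/(2\pi N(1+y^2))$. Then $p_{G_0}+r\ge cw$, and so
$H^2\le C\int\Delta^2/w+c_0/(2N)$. By Lemma~\ref{lem:two}, the distance $D$ from
$0$ to $\mathcal C$ is at least $cN^{-1/2}$.

Let $\Delta_*$ be the element of least norm in the closure of $\mathcal C$. It is
even, by uniqueness. The function $F=\Delta_*/(Dw)$ satisfies $\int F^2w=1$ and
$\int F\Delta\ge D$ for all $\Delta\in\mathcal C$. Define the even real entire
function
\[
f(z)=\int F(y)\{\phi(y-\sqrt\ell z)-\phi(y)\}\,dy,
\]
and let $m=\inf_{E_b}f$. Taking $\nu_0$ and $\nu_1$ to be point masses gives
$\eta_1m-\eta_0\sup_{E_b}f\ge D$. Hence
\[
(\eta_1-\eta_0)m\ge D,\qquad \sup_{E_b}f\le\eta_1m/\eta_0.
\]
Set $B=\eta_0/(\eta_1-\eta_0)$ and $g=Bf/m$. Then $g(0)=0$ and $B\le g\le B+1$ on
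$E_b$. The range of $B$ follows from $(1-2s)\eps_0\le\eta_0\le\eps_0$ and
$\delta\le\eta_1-\eta_0\le(1+2s)\delta$.

It remains to bound the growth. We have $B/m\le\eps_0/D\le N^{1/2-\beta+o(1)}$.
With $\theta=\sqrt\ell x$, the Cauchy--Schwarz inequality gives
\[
|f(z)|\le1+N^{v^2/2}\Big(\int\frac{\phi(y-\theta)^2}{w(y)}\,dy\Big)^{1/2}.
\]
Keeping one term of $w$ at a time bounds the integral by each of
\[
e^{\theta^2},\qquad
C\eps_0^{-1}(1+\theta^2)e^{(\dist(\theta,E_\mu)+1)^2},\qquad CN(1+\theta^2).
\]
For the second bound, restrict $\nu$ to a nearest unit interval in $E_\mu$. Then
use Jensen's inequality and
$\int\phi(y-\theta)^2/\phi(y-\theta')\,dy=e^{(\theta-\theta')^2}$. Since
$\dist(\theta,E_\mu)\le\mu=O(\sqrt\ell)$, these three bounds give the three terms
of \eqref{eq:obstacle}.
\end{proof}

By monotonicity we may take $\mu=(1-c)\mu_*$. Suppose that $R_{\min}(\mu)<1/3$
along a subsequence, and take $g$ and $B$ from Lemma~\ref{lem:dual}.

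\medskip\noindent\textbf{Regime I.}
Here $b\to0$, and $\psi$ and $U$ refer to $a=0$. Define
\[
\Gamma(z)=\{2B+1-2g(\zeta)\}\frac{\sin\zeta}{\zeta},\qquad \zeta^2=z^2+b^2.
\]
The right side is even in $\zeta$, so $\Gamma$ is an even real entire function.
We have $|\Gamma|\le1$ on $\RR$, and $\Gamma(ib)=2B+1=\cosh y'$, where
$y'=2\arsinh\sqrt B$. Put
\[
y=\tau\ell b=2(1-c)\arsinh\sqrt A.
\]
By concavity of $\arsinh$, we can fix $s$ so small that $y'\ge(1+c')y$ for some
$c'>0$.

One of the two roots $\zeta$ lies within $b$ of $z$. Also $B\le N^{o(1)}$ and
$\psi\ge(1-2\beta+v^2)/2$. The growth bound on $g$ therefore gives
$\log|\Gamma|\le(1+o(1))\ell\psi$ on $\CC$. By maximality of $U$,
\begin{equation}\label{eq:Gamma}
\log|\Gamma|\le(1+o(1))\,\ell U.
\end{equation}
Put $\Gamma_N(z)=\Gamma(z/(\tau\ell))$. By \eqref{eq:Gamma} and the definition of
$\tau$, we have $\log|\Gamma_N(z)|\le(1+o(1))|v|$ locally uniformly. Pass to a
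subsequence along which $\Gamma_N$ converges locally uniformly to some
$\Gamma_\infty$, and $y$ converges in $[0,\infty]$. Lemma~\ref{lem:ds} applies to
$\Gamma_\infty$. Recall that $\Gamma_N(iy)=\cosh y'$.
\begin{itemize}
\item If $y\to y_\infty\in(0,\infty)$, then
$\cosh y'\to\Gamma_\infty(iy_\infty)\le\cosh y_\infty$.
\item If $y\to0$, then
$\cosh y'=\Gamma_N(0)-\Gamma_N''(0)y^2/2+O(y^4)\le1+(1+o(1))y^2/2$.
\item If $y\to\infty$, then \eqref{eq:Gamma} at $z=ib$ gives
$y'-\log2\le(1+o(1))y$.
\end{itemize}
Each case contradicts $y'\ge(1+c')y$.

\medskip\noindent\textbf{Regime II.}
Here $b=a$ is fixed and $V(\beta,a)<\gamma$. Apply \eqref{eq:barrier} to
$\ell^{-1}\log|(g-B)/(z+2i)|$. This gives $|g-B|\le|z+2i|N^{C\omega_a}$ on the
strip. Let $u_N=\ell^{-1}\log|g'|$. Cauchy's estimate on discs of radius $1/\ell$
yields, locally uniformly,
\[
u_N\le\psi+o(1)\ \text{ on }\CC,\qquad
u_N\le C\omega_a+o(1)\ \text{ on }\{|v|<1\}.
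\]
Since $g(a)-g(0)\ge B$, some $x_N\in[0,a]$ has $u_N(x_N)\ge\gamma-o(1)$. Pass to a
subsequence with $x_N\to x_0$. The upper semicontinuous regularization of
$\limsup_Nu_N(z+x_N-x_0)$ is admissible, and it is at least $\gamma$ at $x_0$.
This contradicts $V(\beta,a)<\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proofupper}

In regime III take $F(y)=1-\sqrt2e^{-y^2/2}$. Then $|F|\le1$ and
$\EE F(\theta+\xi)=1-e^{-\theta^2/4}$, so
\[
2h\ge\eps_1(1-e^{-\mu^2/4})-\eps_0.
\]
Here $\eps_0=o(N^{-1/2})$ and $\mu_*\to0$. For $\mu=C\mu_*$ we obtain
$h\ge C^2/(12\sqrt N)$, and \eqref{eq:risk} proves this case.

For the other regimes we need a converse to Lemma~\ref{lem:dual}. Put
\[
e(x)=(b-|x|)\Big(\frac{|x|}2-\frac\beta b\Big),\qquad |x|<b.
\]

\begin{lemma}\label{lem:primal}
Fix $c,s,s'\in(0,1/2)$. Suppose that for all large $N$ there are $B\ge(1+c)A$
and a real entire function $g$ such that
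\begin{enumerate}
\item[(a)] $g(0)=0$, $0\le g\le B+1$ on $\RR$, and $g\ge B$ on $E_b$;
\item[(b)] $|g(z)|\le N^{\psi_{\beta,b}(z)-s-s'v^2}$ on $\CC$;
\item[(c)] $N^{e(x)-s}\le B+2-g(x)$ for $|x|<b$.
\end{enumerate}
Then $Nh^2\ge N^{s-o(1)}$.
\end{lemma}

Note that (c) follows from (a) wherever $e(x)\le s$.

\begin{proof}
Define the real function $F(y)=\EE\,g((y+i\xi)/\sqrt\ell)$. By (b) and the third
term of \eqref{eq:obstacle}, $\|F\|_\infty\le CN^{1-\beta-s}$. By the mean value
property, $\EE F(\theta+\xi)=g(\theta/\sqrt\ell)$. Lemma~\ref{lem:bargmann} gives
\[
Q(\theta):=\EE F(\theta+\xi)^2=
\frac1\pi\int_\CC\big|g\big((\theta+\zeta)/\sqrt\ell\big)\big|^2
e^{-|\zeta|^2}\,d^2\zeta.
\]
At $\theta=0$ the integrand is at most
\[
N^{1-2\beta-2s}e^{-2s'(\im\zeta)^2}\min\{1,Ne^{-(\re\zeta)^2}\}.
\]
For $|\theta|\ge\mu$ it is at most $N^\beta$ times this. Hence
\[
Q(0)\le N^{1-2\beta-2s+o(1)},\qquad
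Q(\theta)\le N^{1-\beta-2s+o(1)}\quad(|\theta|\ge\mu).
\]
For $0<t<1$ we have
$\phi(y-t\mu)=e^{t(1-t)\mu^2/2}\phi(y)^{1-t}\phi(y-\mu)^t$. So H\"older's
inequality gives $Q(\sqrt\ell x)\le N^{1-\beta-2s+e(x)+o(1)}$ for $|x|<b$. By (a)
and (c), for all real $x$,
\[
Q(\sqrt\ell x)\le N^{1-\beta-s+o(1)}\{B+2-g(x)\}.
\]

Take $G_0$ and $G_1$ as in the definition of $h$, with densities $p_0$ and $p_1$
at Hellinger distance $H$. Put
\[
J=\eps_0+\int_{\theta\ne0}\{B+1-g(\theta/\sqrt\ell)\}\,dG_0(\theta).
\]
The bounds above show that $\|F\|_\infty\le K$ and $\int F^2p_0\le KJ$, where
$K=N^{1-\beta-s+o(1)}$. By (a) and $\delta B\ge(1+c)\eps_0$,
\[
\int F(p_1-p_0)\ge B\eps_1-(B+1)\eps_0+J-\eps_0\ge cJ.
\]
On the other hand,
\[
\int F(p_1-p_0)=\int F(\sqrt{p_1}-\sqrt{p_0})^2+
2\int F\sqrt{p_0}(\sqrt{p_1}-\sqrt{p_0})\le KH^2+2H\sqrt{KJ}.
\]
Therefore $KH^2\ge c'J\ge c'\eps_0$, which proves the lemma.
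\end{proof}

By monotonicity of $h$ we may take $\mu=(1+c)\mu_*$. It remains to construct $g$.

\medskip\noindent\textbf{Regime I.}
Again $b\to0$, and $\psi$ and $U$ refer to $a=0$. We have
$\psi\ge(1-2\beta+v^2)/2$. So a shift of $z$ that tends to zero changes $\psi$ by
a factor that tends to one, uniformly in $z$.

Fix a small $s>0$. We first find $n$ and an even real entire function $\Gamma$,
both independent of $N$, such that
\begin{equation}\label{eq:seed}
|\Gamma|\le1\text{ on }\RR,\qquad \Gamma(0)=1,\qquad
\Gamma''(0)\le-n^2(\tau-2s)^2,\qquad \log|\Gamma|\le n(1+s)\psi.
\end{equation}
Choose $\kappa>0$ small. Then choose $z_0=x_0+iv_0$ very close to $0$, with
$v_0>0$ and $U(z_0)\ge(\tau-s)v_0$. Then choose $n$ large. Let $\Phi$ be the
function that Lemma~\ref{lem:ot} gives for $u=U$, and put
\[
m(v)=n^{-1}\log\sup_x|\Phi(x+iv)|.
\]
By \eqref{eq:barrier}, as $n\to\infty$,
\[
m(0)\le3\kappa v_0^2+o(1),\qquad
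n^{-1}\log|\Phi(x+iv_0)|\le\tfrac32v_0-\kappa(x-x_0)^2+o(1).
\]
Also $m(v_0)\ge(\tau-s)v_0>0$. So $m(v_0)$ is attained at a point
$z_1=x_1+iv_0$ with $(x_1-x_0)^2\le2v_0/\kappa$. In particular $z_1$ is as close
to $0$ as we wish.

By the three lines theorem, $m$ is convex on $[0,v_0]$. The function
$v\mapsto n^{-1}\log|\Phi(x_1+iv)|$ lies below $m$ and touches it at $v_0$. Its
derivative at $v_0$ is therefore at least $(m(v_0)-m(0))/v_0\ge\tau-2s$.

Put $\Psi(z)=\Phi(z+z_1)/\Phi(z_1)$. Then $|\Psi|\le1$ on $\RR$, $\Psi(0)=1$ and
$|\Psi'(0)|\ge n(\tau-2s)$. Since $|\Psi|^2$ has a maximum along $\RR$ at $0$, we
have $\re\Psi''(0)\le-|\Psi'(0)|^2$. Since $|\Phi(z_1)|\ge1$, our choices give
$\log|\Psi|\le n(1+s)\psi$. So \eqref{eq:seed} holds for
\[
\Gamma(z)=\tfrac14\{\Psi(z)+\Psi(-z)+\Psi^*(z)+\Psi^*(-z)\}.
\]
We also take $n$ so large that $ns\min\psi\ge\log3$.

Let $T_K$ be the Chebyshev polynomial of degree
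$K=\lfloor(1-3s)\ell/n\rfloor$, and define the real entire functions
\[
P(z)=T_K\big(\Gamma(\sqrt{z^2-b^2})\big),\qquad g(z)=\frac{P(0)-P(z)}2.
\]
This is a variant of the Dolph--Chebyshev window \cite{dolph}. On $E_b$ we have
$|P|\le1$. The function $t\mapsto\Gamma(it)$ is real and increasing for small
$t\ge0$, so $1\le P\le P(0)$ on $(-b,b)$. Moreover $P(0)=\cosh y$, where
\[
y=K\arcosh\Gamma(ib)\ge(1-3s-o(1))(\tau-2s)\ell b\ge(2+c)\arsinh\sqrt A
\]
if $s$ is small. Thus (a) holds with $B=\sinh^2(y/2)$. By convexity of $\sinh$,
we have $B\ge(1+c/2)^2A$.

Since $|T_K(\zeta)|\le(3\max\{1,|\zeta|\})^K$, we have
$\log|P|\le(1-s+o(1))\ell\psi$.Also $P(0)=N^{o(1)}$, because $y=O(\ell b)$. As
$\psi_{\beta,0}\le\psi_{\beta,b}$, condition (b) holds with some positive
constants. Condition (c) holds because $e(x)\le b^2/8\to0$.

\medskip\noindent\textbf{Regime II.}
Now $b=a$ is fixed, and $V=V(\beta,a)>\gamma$ by Lemma~\ref{lem:strict}. If
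$a^2>2\beta$, then $e(x)=u_*(|x|)$. If $a^2\le2\beta$, then $e\le0$, and we set
$e_*=0$.

We may assume that $e_*<(1-\beta)/2$. Otherwise decrease $a$ until
$\gamma_+<e_*<(1-\beta)/2$. This keeps $V>\gamma$ by \eqref{eq:ustar}, and it
does not increase $h$.

Let $x_0\in[0,a]$ satisfy $U(x_0)=V$. Choose $c_1>0$ with
$\gamma<V-c_1<(1-\beta)/2$, and then $s>0$ with
\[
4s<\min\Big\{c_1,\ \frac{1-\beta}4,\ \frac{1-\beta}2-\max\{V-c_1,e_*\}\Big\}.
\]
Put $u=(1-t)U-c_1$, where $t\in(0,s/2)$ is so small that
$\gamma<u(x_0)<(1-\beta)/2-4s$. From $\psi\ge(v^2-1)/2$ we get
\[
u\le\psi-3s-tv^2/2.
\]
When $a^2>2\beta$, the same bound holds for $(1-t)u_*$ by \eqref{eq:ustar}.

Let $\Phi$ be the function that Lemma~\ref{lem:ot} gives for $u$, with $z_0=x_0$,
$\kappa=t/24$ and $n=\ell/2$. Put
\[
q_1=\Phi\Phi^*,\qquad
q_2(z)=\exp\big(\ell\,[(1-t)\{e_*-(z-x_*)^2/2\}-t]\big),
\]
with $q_2=0$ if $a^2\le2\beta$. Let $q(z)=(q_1+q_2)(z)+(q_1+q_2)(-z)$. This
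function is even, entire, and non-negative on $\RR$. For large $N$,
\begin{align}
|q(z)|&\le e^{-x^2}N^{\psi(z)-2s-tv^2/4}&&\text{on }\CC,\label{eq:q1}\\
q(x)&\le e^{-x^2}N^{(1-\beta)/2-2s}&&\text{on }\RR,\label{eq:q2}\\
q(x)&\le e^{-x^2}&&\text{on }E_a.\label{eq:q3}
\end{align}
For $q_1$ these follow from Lemma~\ref{lem:ot}. Indeed $u\le u(x_0)_+$ on $\RR$
and $u\le-c_1$ on $E_a$, and by \eqref{eq:barrier} both bounds persist, up to a
uniform $o(1)$, within distance $1/n$ of these sets. For $q_2$ they follow from
$|q_2|=N^{(1-t)u_*-t}$, because $u_*-v^2/2$ decreases quadratically in $x$.

Define
\[
g(z)=\int_0^z\zeta q(\zeta)\,d\zeta,\qquad B=g(a).
\]
Then $g$ is even, real and increasing on $[0,\infty)$. So \eqref{eq:q3} gives (a).

We next bound $B$. By upper semicontinuity of $u$, we have
$|\Phi|\le N^{o(1)}|\Phi(x_0)|$ within distance $2/n$ of $x_0$. Cauchy's estimate
then shows that $|\Phi|\ge|\Phi(x_0)|/2$ on an interval of length $N^{-o(1)}$
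around $x_0$. Hence $B\ge N^{u(x_0)-o(1)}\ge2A$.

For real $x$, the bounds \eqref{eq:q1} and \eqref{eq:q2} give
\[
g(x)\le N^{\min\{1/2-\beta+x^2/2,\ (1-\beta)/2\}-2s}\le N^{\psi(x)-2s}.
\]
Integrating \eqref{eq:q1} along the vertical segment from $x$ to $z$ gives
\[
|g(z)-g(x)|\le|v||z|e^{-x^2}N^{\psi(z)-2s-tv^2/4}.
\]
So (b) holds with $s'=t/8$.

Finally suppose that $e(x)>s$. Then $a^2>2\beta$, and $|x|$ lies in a fixed
compact subset of $(0,a)$. Integrating $\zeta q_2(\zeta)$ over
$[|x|,|x|+1/\ell]$ gives
\[
B-g(x)\ge N^{(1-t)e(x)-t-o(1)}\ge N^{e(x)-s}.
\]
This is (c), and Lemma~\ref{lem:primal} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}\label{sec:proofadaptive}

There are at most $k^2p$ decisions, each wrong with probability at most
$(2kp)^{-4}$. With probability at least $1-1/k$ none is wrong. On this event
$\hat d_i\le d(\theta_i)$ for all $i$. Also $\hat d_i>m_0$ whenever
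$d_\mu(\theta_i)\ge m_1$ and $\mu\ge(1+1/k)\bar\mu(m_0,m_1)$.

Since $\log k=\ell+\log\log2p$, we have $\log(2kp)/\log(2p)=O(\ell)$.
Theorem~\ref{thm:upper} therefore gives $\bar\mu\le(1+c/2)\mu_*$ for large $N$.
\qed

\subsection{Proof of Proposition~\ref{prop:explicit}}\label{sec:proofexplicit}

This proof does not use Theorems~\ref{thm:lower}--\ref{thm:adaptive}. For
$\beta<1/2$ the function $\sqrt{1-2\beta}\,|v|$ is admissible, so
$\tau^2\ge1-2\beta$. On the lines $|v|=\sqrt{1-\beta}$ we have
$U_{\beta,0}\le1-\beta$. The maximum principle between these lines and $\RR$
gives $\tau^2\le1-\beta$.

\medskip\noindent\textbf{The constant $4/\pi$.}
We solve the problem that keeps only the first term of the obstacle. Put
\[
L=1-2\beta\ne0,\qquad c=4L/\pi,\qquad f(z)=(L+|z|^2)/2,
\]
and let
\[
\mathcal D=\{v^2-x^2<c/2\},\qquad E=\{x\in\RR:c+x^2\ge0\}.
\]
On $\mathcal D\cap\{v>0\}$, let $S(z)=\sqrt{c+z^2}$ be the branch with
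$\re S>0$. On the hyperbola that bounds this set, $S=v+ix=f_v+if_x$. Define $W=f$
outside $\mathcal D$. On $\mathcal D\cap\{v>0\}$, let $W$ be the harmonic
function with $W_v+iW_x=S$ that equals $f$ on the hyperbola. Extend it
continuously and evenly in $v$.

Along $E$ we have $W_x=0$. Integrating from a vertex of the hyperbola gives
\begin{align*}
W(0)&=\frac L2+\frac c4-c\int_0^{1/\sqrt2}\sqrt{1-t^2}\,dt
=\frac L2-\frac{\pi c}8=0&&(c>0),\\
W(\sqrt{|c|})&=\frac L2+\frac{|c|}4+|c|\int_{1/\sqrt2}^1\sqrt{1-t^2}\,dt
=\frac L2+\frac{\pi|c|}8=0&&(c<0).
\end{align*}
So $W=0$ on $E$. For $c<0$, the function $W$ is strictly increasing on
$[0,\sqrt{|c|}]$, and $W_v=0$ there. Thus $W<0$ on $\RR\setminus E$, and $W$ is
harmonic in $\mathcal D\setminus E$. Off $E$ it is $C^1$ with Laplacian $0$ or
$2$, and across $E$ the derivative $W_v$ jumps upward. Hence $W$ is subharmonic.

In $\mathcal D\cap\{v>0\}$ we have $\re S\cdot\im S=xv$ and
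$(\re S)^2-(\im S)^2>v^2-x^2$. These force $\re S>v$. So $f-W$ decreases in $v$
until it vanishes on the hyperbola, and $W\le f$ everywhere.

Let $u$ be subharmonic, with $u\le f$ everywhere and $u\le0$ on $E$. On
$\mathcal D\setminus E$, the function $u-W$ is subharmonic, at most
$C(1+|z|^2)$, and non-positive on the boundary. Each unbounded end of this set
lies in a sector of opening less than $\pi/2$. The Phragm\'en--Lindel\"of
principle gives $u\le W$.

For $L>0$ this shows that $\tau^2\le S(0)^2=4L/\pi$. For $L<0$ it shows that
$V(\beta,a)<0$ whenever $a^2<|c|$, and so $r(\beta)\ge(4/\pi)(\beta-1/2)$.

\medskip\noindent\textbf{The limits as $\beta\to1/2$.}
Let $W_1$ be the function $W$ for the parameter $L/|L|$. For $|z|\ge2$ it
satisfies $|W_1|\le C|z|^2$ and $|\nabla W_1|\le C|z|$. Fix $s\in(0,1)$. Take a
smooth compactly supported $\chi:\CC\to[0,1]$ that equals one on $|z|\le2$. If
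$\chi$ varies slowly enough as a function of $\log|z|$, then
$\Delta(\chi W_1)\ge-s$. So $W_2=\chi W_1+sv^2/2$ is subharmonic. Put
\[
u(z)=|L|\,W_2\big(z/\sqrt{(1+s)|L|}\big).
\]
Then $u\le0$ on $\RR$, $u\le f$, and $u\le C_s|L|+v^2/2$. So $u$ is admissible for
every $a$ once $|L|$ is small. It gives $\tau^2\ge c/(1+s)$ when $L>0$, and
$a(\beta,0)^2\le(1+s)|c|$ when $L<0$. Both limits follow.

\medskip\noindent\textbf{The bound $r>r_{\det}$.}
For $\beta\le3/4$ this is already proved. Let $\beta>3/4$ and
$a<\sqrt{2\beta}-\sqrt{1-\beta}$. Consider the harmonic function
\[
\frac{1-\beta}2-\frac12\re(z-\sqrt{2\beta})^2.
\]
It dominates $\psi$ on the lines $x=\sqrt{\beta/2}$ and $x=\sqrt{2\beta}$, and it
differs from $\psi$ by a bounded amount between them. So it dominates $U$ in this
strip, and $U(x)<0$ for $\sqrt{\beta/2}\le x\le a$. For
$0\le x\le\sqrt{\beta/2}$ we have $U(x)\le(2-3\beta)/4<0$. Therefore
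\[
a(\beta,0)\ge\sqrt{2\beta}-\sqrt{1-\beta}>\sqrt2\,(1-\sqrt{1-\beta}).
\]
The last inequality is equivalent to
$(\sqrt2-1)(1+\sqrt\beta)>\sqrt{2(1-\beta)}$. This holds at $\beta=3/4$, and
hence for larger $\beta$.

\medskip\noindent\textbf{The bound $r<2\beta-1$.}
Put $a_1=\sqrt{4\beta-2}$ and $\lambda=20/a_1$. For $a\in[a_1/2,a_1]$, define the
subharmonic functions
\[
w(z)=x-a+\lambda^{-1}\log|2-e^{\lambda(z-a)}|,\qquad
u(z)=-\tfrac12\re(z-a)^2+t\,w(z).
\]
We have $w\le x-a+(x-a)_++\lambda^{-1}\log3$. On $\RR$, both $w$ and its
derivative vanish at $a$, so $w(x)\le C(x-a)^2$. For small $t>0$, uniformly in
$a$, it follows that $u\le0$ on $\RR$ and $u\le(1-\beta+v^2)/2$. Moreover
\[
f-u=(x-a/2)^2-t\,w-(a_1^2-a^2)/4.
\]
For $x\le3a/4$ we have $w\le-a/8$. For $x\ge3a/4$ and small $t$, we have
$tw\le(x-a/2)^2/2$. So with $t$ fixed and small, $u\le f$ for some $a<a_1$. For
this $a$ the function $u$ is admissible and $u(a)=0$. Hence
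$a(\beta,0)\le a<a_1$. \qed

\section*{Appendix A. Known results}

We use standard facts about subharmonic functions \cite{ransford}. The upper
semicontinuous regularization of a supremum, or of the limit superior of a
sequence, is subharmonic when the family is locally bounded above. The maximum
principle holds on unbounded domains with non-polar boundary for functions that
are bounded above. On a domain contained in a sector of opening less than
$\pi/2$, it holds for functions bounded above by $C(1+|z|^2)$.

\begin{lemma}[Le Cam \cite{lecam}, Birg\'e \cite{birge}]\label{lem:lecam}
Let $\mathcal P_0$ and $\mathcal P_1$ be convex sets of probability densities on
$\RR$ at Hellinger distance $h$. There is a bounded function $T$ with
$\int e^Tp_0\le e^{-h^2/2}$ and $\int e^{-T}p_1\le e^{-h^2/2}$ for all
$p_0\in\mathcal P_0$ and $p_1\in\mathcal P_1$.
\end{lemma}

\begin{proof}
Assume $h>0$. For a fixed pair, clipping $\frac12\log(p_1/p_0)$ to $[-K,K]$ gives
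\[
\int e^Tp_0+\int e^{-T}p_1\le2-h^2+2e^{-K}.
\]
For large $K$ this is at most $2e^{-h^2/2}$. The left side is affine in the pair.
It is convex and weak* lower semicontinuous in $T$ on the weak* compact set
$\{\|T\|_\infty\le K\}$. By the minimax theorem, one $T$ works for all pairs. Now
add a constant to $T$ to make the two suprema equal.
\end{proof}

\begin{lemma}[Ohsawa--Takegoshi \cite{ot}, Demailly \cite{demailly}]
\label{lem:ot}
Let $u$ be subharmonic on $\CC$, let $u(z_0)>-\infty$, and let $\kappa>0$. For
every real $n\ge1$ there is an entire function $\Phi$ with
$\log|\Phi(z_0)|=nu(z_0)$ and
\[
\frac1n\log|\Phi(z)|\le\sup_{|z'-z|\le1/n}u(z')
-\kappa(x-x_0)^2+3\kappa(v-v_0)^2+o(1),
\]
uniformly in $z$ as $n\to\infty$.
\end{lemma}

\begin{proof}
The theorem of \cite{ot} in dimension one gives an entire function $f$ with
$f(z_0)=e^{nu(z_0)}$ and
\[
\int_\CC\frac{|f|^2e^{-2nu}}{(1+|z-z_0|^2)^2}\,d^2z\le C,
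\]
where $C$ is absolute. The sub-mean value inequality on a disc of radius $1/n$
yields
\[
|f(z)|\le Cn(1+|z-z_0|^2)\exp\Big(n\sup_{|z'-z|\le1/n}u(z')\Big).
\]
Take $\Phi(z)=f(z)e^{-2n\kappa(z-z_0)^2}$.
\end{proof}

\begin{lemma}[Bernstein, Duffin--Schaeffer; see \cite{boas}]\label{lem:ds}
If $f$ is a real entire function with $|f(z)|\le e^{|v|}$, then $|f''(0)|\le1$ and
$|f(iv)|\le\cosh v$.
\end{lemma}

\begin{lemma}[Bargmann \cite{bargmann}]\label{lem:bargmann}
If $\int F^2\phi<\infty$ and $f(\zeta)=\int F(y)\phi(y-\zeta)\,dy$, then
\[
\int F^2\phi=\frac1\pi\int_\CC|f(\zeta)|^2e^{-|\zeta|^2}\,d^2\zeta.
\]
\end{lemma}

\end{document}
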